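# Incomplete information in high-SNR Stackelberg power control: a two-thirds law, and an example of collapse with three followers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much throughput the leader of a Stackelberg power control game loses when it knows its interference gains to the followers only up to a root-mean-square error $\eta$. Every user has a total power budget. The budgets, the direct gains and the gains to and from the leader are bounded above and below, and the interference among the followers satisfies a standard uniqueness condition. A single follower may have noisy observations, while several followers are assumed to observe exactly. With at least $\log \mathrm{SNR}$ subchannels, we prove that in every such network the worst-case loss per subchannel is at least of order $\eta^{2/3}\log\mathrm{SNR}$, up to an additive constant. A matching upper bound holds for one or two followers, and for any fixed number of followers on average over the leader's budget. With three followers, we construct networks in which every fixed $\eta>0$ removes an arbitrarily large share of the leader's high-SNR throughput. Thus the accuracy needed for a bounded loss per subchannel is $(\log\mathrm{SNR})^{-3/2}$ with at most two followers, and $1/\mathrm{SNR}$ in the worst case with three.

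## I. Introduction

In a Stackelberg power control game, an informed user (the leader) commits to a power allocation, and myopic users (the followers) answer by water-filling. Su and van der Schaar [2] showed that the leader can gain by anticipating this answer. To do so it needs the gains from its own transmitter to the followers' receivers, which it cannot measure directly.

Worst-case optimization has been applied to uncertain gains in the simultaneous-move game [3] and in hierarchical games for cellular networks and jamming [4], [5]. These works characterize equilibria and give algorithms. In multi-antenna broadcasting, a different question has been settled, namely how the accuracy of channel knowledge must grow with the signal-to-noise ratio (SNR) [6], [7]. We know of no corresponding result for a Stackelberg leader.

The closest work is that of Parsaeefard, van der Schaar and Sharafat [1], who introduced the robust Stackelberg equilibrium (RSE) studied here. In their case 1, only the followers' observations are uncertain. In their case 2, the leader's interference gains are uncertain too. Under per-subchannel power limits, they estimate the leader's loss in case 2 by a term linear in the uncertainty radius [1, App. E]. They note that their propositions do not apply directly to total power budgets, for which they simulate case 1 only. For total power budgets, this leaves three questions: 1) Can the linear estimate of the relative loss hold uniformly in the SNR? 2) If not, what is the best possible bound? 3) Does the answer depend on the number of followers?

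We answer them for networks with bounded gains and a unique followers' equilibrium, allowing noisy observations only for a single follower (A1–A3 below). For a Euclidean uncertainty region and sufficiently many subchannels, the relative loss at high SNR is at least of order $\eta^{2/3}$ in every such network, even if the leader randomizes. This order is attained when there are at most two followers. For one follower with exact observations, we also find the leader's high-SNR throughput to within two subchannels, provided the uncertainty is not too large. With three followers the relative loss can be close to one, however small $\eta$ is.

The exponent $2/3$ comes from balancing a safety margin against Chebyshev's inequality, a balance known from pricing with a given mean and variance [8], [9]. The difficulty here is that the thresholds which the leader must exceed are water levels, and these move with its own action. With at most two followers, the leader can pay for a margin by giving up a few subchannels. With three, giving them up can cost more power than it saves.

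Sections II and III describe the game and its uncertain parameters. Section IV treats one follower, and Section V gives an example. Section VI treats several followers, and Section VII concludes. The proofs are in the appendices.

## II. System setup

### A. Network model

A leader, indexed by $0$, and followers $1,\dots,N$ share $K$ subchannels. User $n$ chooses powers $a_n^k\ge0$ with $\sum_k a_n^k\le KP_n$. Its throughput is

$$v_n=\sum_{k=1}^K\log\Big(1+\frac{H_{nn}^ka_n^k}{f_n^k}\Big),\qquad f_n^k=\sigma+\sum_{i\ne n}H_{ni}^ka_i^k .$$

The gains are nonnegative and $0<\sigma\le1/e$. The quantity $L=\log(1/\sigma)$ plays the role of $\log\mathrm{SNR}$. We write $p_k=a_0^k$, $\bar p=K^{-1}\sum_kp_k$, and $q_n^k=a_n^k$ for $n\ge1$. We assume:

**A1)** All $P_n$, $H_{nn}^k$, $H_{n0}^k$ and $H_{0n}^k$ lie in $[1/\kappa,\kappa]$.

**A2)** For each $k$, the $N\times N$ matrix $X^k$ with zero diagonal and off-diagonal entries $H_{ni}^k/H_{nn}^k$, $n,i\geq 1$, has spectral norm at most $\rho<1$.

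A2 is the uniqueness condition used in [2]. It does not restrict the interference to or from the leader.

### B. Game formulation

The leader chooses $p$, and the followers then play a Nash equilibrium among themselves. The supremum of the leader's throughput over $p$ is its value at the nominal Stackelberg equilibrium, denoted by $\omega^{NSE}$.

## III. Uncertain parameters

### A. Noisy observation

As in [1], follower $n$ maximizes its smallest throughput over the interference vectors $f_n+e$ with $\|e\|_2\le\varepsilon_n$. Negative errors only help the follower, so we take $e\ge0$. We assume:

**A3)** Either all $\varepsilon_n=0$, or $N=1$ and $\varepsilon_1/\sqrt K\in[1/\kappa,\kappa]$.

### B. Incomplete information set

The true gains from the leader to the followers belong to

$$\mathcal R=\{\widetilde H\ge0:\ \|\widetilde H_{n0}-H_{n0}\|_r\le\delta\ \text{ for } n=1,\dots,N\},\qquad 1\le r\le\infty,$$

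where the norm is taken over subchannels. In [1] the error is a diagonal matrix bounded in $\|\cdot\|_2$. This is $r=2$ if the norm is Euclidean and $r=\infty$ if it is spectral, so both readings are covered. Put

$$\eta=\delta K^{-1/r},\qquad \alpha=\frac r{r+1},$$

with $\alpha=1$ for $r=\infty$. We assume $0<\eta\le1$. For $r=2$, $\eta$ is the root-mean-square error and $\alpha=2/3$.

Throughout, $c$ and $C$ are positive constants that depend only on $\kappa,\rho,N,r$. They may change from line to line.

## IV. Robust Stackelberg Equilibrium

Let $v_0(p,\widetilde H)$ be the leader's throughput when the followers respond to $p$ under the true gains $\widetilde H$. Its values in the two cases of [1] are

$$\omega^{RSE1}=\sup_{\bar p\le P_0}v_0(p,H),\qquad \omega^{RSE2}=\sup_{\bar p\le P_0}\ \inf_{\widetilde H\in\mathcal R}v_0(p,\widetilde H).$$

If all $\varepsilon_n=0$, then $\omega^{RSE1}=\omega^{NSE}$. We study the loss per subchannel,

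$$\Delta=(\omega^{RSE1}-\omega^{RSE2})/K\ \ge 0 .$$

### A. The followers' response

The two lemmas of this subsection hold for every $N$. The leader affects the followers only through the *floors*

$$u_n^k=(\sigma+\widetilde H_{n0}^kp_k)/H_{nn}^k .$$

We consider arbitrary positive floor profiles $u$. We also allow some, but not all, subchannels to be *closed*, which means that all their floors are infinite. A profile is *$B$-regular* if at least $K/B$ subchannels have all their floors at most $B$.

At an equilibrium, each follower spends its whole budget and has a water level $w_n$ such that

$$q_n^k=\big(w_n-u_n^k-(X^kq^k)_n-s^k\big)_+ .\tag{1}$$

Here $s^k=0$ for exact observations. Otherwise $H_{11}^ks^k$ is the follower's worst-case observation error. We call $(w_n-u_n^k)_+$ a *depth*, and we call

$$g_k=\max_n\,(w_n-u_n^k)_+$$

the *gap* of subchannel $k$.

**Lemma 1:** Under A1–A3, every profile $u$ has a unique equilibrium and a unique level vector $w(u)$. Let $u,u'$ be $B$-regular, and let $w=w(u)$. There is a constant $C_B$, depending only on $B,\rho,N$ and the bounds on the followers' budgets, direct gains and $\varepsilon_1/\sqrt K$, such that:

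1. $1/\kappa\le w_n\le C_B$, $\ q_n^k\le g_k$, and $g_k\le C_B\sum_nq_n^k$.
2. $\displaystyle\|w(u')-w\|_\infty\le\frac{C_B}K\sum_k\max_n\big|(w_n-u_n'^k)_+-(w_n-u_n^k)_+\big|$.
3. If $N\le2$ and $u'$ is obtained by lowering floors on subchannels with zero gap, then $w(u')\le w$.

*Proof:* See Appendix A.

By part 2, a change of floors that preserves all depths at $w$ leaves the levels and gaps unchanged. Now define

$$\ell(g)=\log\frac1{\sigma+g},\qquad F(p,\widetilde H)=\sum_k\ell(g_k).$$

**Lemma 2:** Under A1–A3, there is a constant $B_0$ such that, for $\bar p\le2\kappa$ and $\widetilde H\in\mathcal R$, the floors are $B_0$-regular and $|v_0(p,\widetilde H)-F(p,\widetilde H)|\le CK$.

*Proof:* See Appendix B.

The leader therefore earns about $L$ on each subchannel from which it excludes all followers. It loses most of this as soon as a small gap opens.

### B. Analysis of RSE for case 2

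**Proposition 1:** Assume A1–A3 and $N=1$.

1. There is a probability distribution on $\mathcal R$ under which every feasible $p$ satisfies $\mathbb E\,v_0(p,\widetilde H)\le\omega^{RSE1}-c\eta^\alpha KL+3L+CK$. In particular,
$$\Delta\ge(c\eta^\alpha-3/K)L-C.\tag{2}$$
2. Conversely,
$$\Delta\le C(\eta^\alpha+1/K)L+C.\tag{3}$$

*Proof:* See Appendices C and D.

The distribution in part 1 does not depend on $p$. Hence (2) also holds for a leader that randomizes, and for a Bayesian leader that knows this distribution. Since $\omega^{RSE1}\le K(L+C)$, no bound on the relative loss that is linear in $\eta$ can hold uniformly in $K$ and $\sigma$ when $r<\infty$.

For exact observations we can be more precise. Let $h=\min_kH_{10}^k$. For $0\le\tau<h$, let $D(\tau)$ be the largest size of a proper subset $S$ of subchannels with

$$\frac{P_1}{K-|S|}\sum_{k\in S}\frac{H_{11}^k}{H_{10}^k-\tau}\le P_0 .\tag{4}$$

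This is the number of subchannels that the leader can clear with margin $\tau$, and it is found by sorting.

**Proposition 2:** Assume A1, $N=1$ and $\varepsilon_1=0$, and let $\sigma\to0$ with all other parameters fixed. Then $\omega^{NSE}/L\to D(0)$. If $r=\infty$ and $\delta<h$, then $\omega^{RSE2}/L\to D(\delta)$. If $r<\infty$, every limit point of $\omega^{RSE2}/L$ lies between $\Psi$ and $\max\{\Psi+2,D(h/2)\}$, where

$$\Psi=\sup_{0<\tau\le h/2}\big[D(\tau)-(\delta/\tau)^r\big].$$

*Proof:* See Appendix E.

Whenever $\Psi\ge D(h/2)$, a single margin common to all cleared subchannels is thus optimal to within two subchannels. This reduction to a one-parameter family of nominal problems is in the spirit of [10].

## V. Illustrative Example

Let $N=1$ and $\varepsilon_1=0$, and let all gains and all $P_n$ equal one. Then $D(\tau)=\lfloor K(1-\tau)/(2-\tau)\rfloor$. Fix a small $\eta$, let $\sigma\to0$, and then let $K\to\infty$. By Proposition 2, the relative loss $1-\omega^{RSE2}/\omega^{NSE}$ tends to $\eta/(2-\eta)$ for $r=\infty$. For $r=2$ it tends to

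$$\min_{0<\tau\le1/2}\Big[\frac\tau{2-\tau}+\frac{2\eta^2}{\tau^2}\Big],\tag{5}$$

provided this is below $1/3$. As $\eta\to0$, the best margin is asymptotic to $2\eta^{2/3}$, and (5) is asymptotic to $\frac32\eta^{2/3}$. Table I evaluates both expressions.

*Table I. Limiting relative loss of the leader.*

| $\eta$ | 0.001 | 0.01 | 0.05 |
|---|---|---|---|
| Each error at most $\eta$ ($r=\infty$) | 0.05% | 0.50% | 2.6% |
| Root-mean-square error at most $\eta$ ($r=2$) | 1.5% | 7.2% | 22% |

### A. Practical remarks

Protocols that supply the leader with accurate information are recommended in [1]. Proposition 1 says how accurate they must be. For $K\ge L$, the loss $\Delta$ stays bounded if and only if $\eta=O(L^{-1/\alpha})$. Table I shows that the form of the guarantee also matters. A bound on each error is worth far more than the same bound on their root mean square.

## VI. Extension to Multi-user Game

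### A. One leader and multiple followers

**Proposition 3:** Assume A1 and A2, with $N\ge2$ and all $\varepsilon_n=0$.

1. Part 1 of Proposition 1 holds.
2. If $N=2$, then (3) holds.
3. Regarded as a function of the leader's budget, the loss satisfies $\int_{1/\kappa}^{\kappa}\Delta\,dP_0\le C\eta^\alpha L+C$.
4. At every budget, $\Delta\le\log(1+\eta/\sigma)+C$.

*Proof:* See Appendices C and D.

### B. Three or more followers

Part 2 cannot be extended beyond two followers, and part 4 is then tight up to constants.

**Proposition 4:** Let $N\ge3$ and $\xi,\rho\in(0,1)$. There are $\kappa$, $M$ and $C$ such that, for every integer $m\ge1$, some network with $K=(2M+1)m$ and exact observations satisfies A1, A2 and

$$\omega^{NSE}\ge mL,\qquad \omega^{RSE2}\le mL-(1-\xi)\,m\log(1+\eta/\sigma)+Cm$$

for all $\sigma$, $\eta$ and $r$. In particular, $\limsup_{\sigma\to0}\omega^{RSE2}/\omega^{NSE}\le\xi$ for every $\eta>0$.

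*Proof:* See Appendix F.

The followers in this network form a chain. If the leader leaves some subchannels to save power, follower 1 moves into them. Follower 2 takes the room that follower 1 has vacated, and there it interferes with follower 3. The level of follower 3 then rises so far that excluding it costs the leader more than it saved.

The constant $\kappa$ grows as $\xi$ or $\rho$ decreases. By part 3 of Proposition 3, the leader's budget in such an example is necessarily exceptional. Table II summarizes the results.

*Table II. Necessary and sufficient accuracy for bounded $\Delta$, under A1–A3 and $K\ge L$.*

| Followers | $r=2$ | $r=\infty$ |
|---|---|---|
| $N\le2$, every network | $\eta=O(L^{-3/2})$ | $\eta=O(L^{-1})$ |
| $N\ge3$, worst network (large $\kappa$, $\rho>0$) | $\eta=O(\sigma)$ | $\eta=O(\sigma)$ |

## VII. Conclusion

Under total power budgets and A1–A3, we determined the order of the leader's high-SNR loss from incomplete information. For Euclidean errors it follows a two-thirds law with one or two followers, and it can be discontinuous with three. The bounds contain additive constants, so they do not describe the limit $\eta\to0$ at a fixed SNR. We have not treated unbounded fading, several followers with noisy observations, or the followers' own throughputs.

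## Appendix A: Proof of Lemma 1

In this appendix, constants have the same dependence as $C_B$.

By (1), $q_n^k\le g_k$ and $q_n^k\le w_n$, so $w_n\ge P_n\ge1/\kappa$. The entries of $X^k$ are less than one, so (1) also gives

$$w_n\le u_n^k+\sum_iq_i^k+s^k.\tag{6}$$

Moreover, $\sum_ks^k\le\kappa\sqrt K\varepsilon_1\le\kappa^2K$. Averaging (6) over the subchannels whose floors are at most $B$ gives $w_n\le C_B$.

Let $\zeta$ denote the right side of part 2 without the factor $C_B$. Since the levels are bounded, it suffices to prove part 2 when $\zeta$ is below a small constant.

**Exact observations.** Inequality (6) completes part 1. An equilibrium exists because the utilities are continuous and concave in each user's own powers, and the strategy sets are compact and convex.

We use the complementarity form of water-filling, as in [11]. The map $q\mapsto(z-X^kq)_+$ is a contraction. Its fixed point $T_k(z)$ depends only on $z_+$ and is $(1-\rho)^{-1}$-Lipschitz in $z_+$. Since $\langle x-x',x_+-x'_+\rangle\ge\|x_+-x'_+\|_2^2$, any two level vectors satisfy

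$$\langle w-w',T_k(w-u^k)-T_k(w'-u^k)\rangle\ge(1-\rho)\|T_k(w-u^k)-T_k(w'-u^k)\|_2^2.\tag{7}$$

Put $\Phi_u(w)=\sum_kT_k(w-u^k)$. The equilibrium condition is $\Phi_u(w)=K(P_1,\dots,P_N)$. Summing (7) over $k$ shows that the equilibrium powers are unique, and they determine $w$ through (1).

For part 2, let $w'=w(u')$, $q'^k=T_k(w'-u'^k)$ and $q''^k=T_k(w-u'^k)$. The equilibria $q$ and $q'$ have the same totals, so

$$\Big\|\sum_k(q''^k-q'^k)\Big\|_2\le\sum_k\|q''^k-q^k\|_2\le CK\zeta .$$

By (7),

$$\sum_k\|q''^k-q'^k\|_2^2\le CK\zeta\,\|w-w'\|_\infty.\tag{8}$$

Choose $n$ with $|w_n-w_n'|=\|w-w'\|_\infty$. Of $q'$ and $q''$, take the one in which follower $n$ has the lower level. For small $\zeta$, its total power there is at least $K/(2\kappa)$, and each of its powers is at most $C_B$. It is therefore active on at least $cK$ subchannels.

On each of these, the lower level equals $u_n'^k+((I+X^k)q^k)_n$ evaluated at that allocation. The higher level is at most the same expression evaluated at the other allocation. Hence $|w_n-w_n'|\le2\|q''^k-q'^k\|_2$ on at least $cK$ subchannels, and (8) gives part 2.

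Part 3 uses the standard argument for off-diagonally antitone maps [12]. For $N=2$, the first coordinate of $T_k(z)$ is the fixed point of the nondecreasing contraction

$$t\mapsto\big(z_1-X^k_{12}(z_2-X^k_{21}t)_+\big)_+ .$$

It is therefore nonincreasing in $z_2$, and likewise with the indices exchanged. So for $N\le2$, each coordinate of $\Phi=\Phi_{u'}$ is nonincreasing in any other follower's level.

The changed subchannels carried no followers' power, so $\Phi(w)\ge\Phi_u(w)=\Phi(w')$. Let $w''=\max(w,w')$, and suppose $w''\ne w$. For every $n$ with $w_n''>w_n$, we have $\Phi_n(w'')\le\Phi_n(w')\le\Phi_n(w)$. Thus $\langle w''-w,\Phi(w'')-\Phi(w)\rangle\le0$, and by (7) the levels $w$ and $w''$ give the same powers. Every follower is active somewhere, so (1) forces $w''=w$, a contradiction.

**One follower with noisy observations.** We drop the user index and write $Q=KP_1$ and $y^k=(w-u^k)_+$. The throughput is strictly concave in the powers on open subchannels and convex in $e$. So a saddle point exists, and its power vector is unique.

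At a saddle point, $q$ water-fills against $u+s$, and $e$ has norm $\varepsilon$ and is proportional to the negative gradient in $e$. For some $\mu>0$, these conditions read

$$q^k+s^k=y^k,\qquad s^k=\frac{\mu\,q^k}{(H_{11}^k)^2\,w\,(w-q^k)},\qquad \sum_kq^k=Q,\qquad\sum_k(H_{11}^ks^k)^2=\varepsilon^2.\tag{9}$$

For fixed $w$, the first two equations determine $q^k\in[0,w)$ and $s^k$ from $y^k$ and $\mu$. Both are nondecreasing in $y^k$, and hence both are 1-Lipschitz in $y^k$. Also, $q^k$ is nonincreasing and $s^k$ is nondecreasing in $\mu$.

We claim that any two solutions of (9) with positive data satisfy

$$u'\le\lambda u,\quad Q'\le\lambda Q,\quad\varepsilon'\le\lambda\varepsilon\quad\Longrightarrow\quad w'\le\lambda w.\tag{10}$$

Suppose $w'>\lambda w$. System (9) is homogeneous when $\mu$ is scaled quadratically, so we may rescale each solution to have level one. After rescaling, $y'\ge y$, $Q'<Q$ and $\varepsilon'<\varepsilon$. If $\mu'\ge\mu$, then $s'\ge s$, which contradicts $\varepsilon'<\varepsilon$. If $\mu'<\mu$, then $q'\ge q$, which contradicts $Q'<Q$. This proves (10). Taking $\lambda=1$ gives the uniqueness of $w$ and part 3.

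Next, $\kappa^2K\ge\sum_ks^k\ge\mu Q/(\kappa w)^2$, so $\mu\le\kappa^5w^2$. If $q^k\le w/2$, then $s^k\le2\kappa^7q^k$. Otherwise $y^k\le w<2q^k$. In both cases $y^k\le Cq^k$, which completes part 1.

For part 2, keep $(w,\mu)$ and replace $u$ by $u'$ in the first two equations of (9). This gives a solution for data $(u',Q'',\varepsilon'')$ with $|Q''-Q|\le K\zeta$ and $|\varepsilon''^2-\varepsilon^2|\le CK\zeta$. Since $Q\ge K/\kappa$ and $\varepsilon^2\ge K/\kappa^2$, we can apply (10) in both directions, with floors $u'$ on both sides and $\lambda=1+C\zeta$. Hence $|w(u')-w|\le C\zeta$. ∎

## Appendix B: Proof of Lemma 2

Each follower's gain errors have mean absolute value at most $\eta\le1$. By Markov's inequality, at least $K/2$ subchannels have $p_k\le8\kappa$ and all errors at most $4N$. This gives $B_0$.

By Lemma 1, $c(\sigma+g_k)\le f_0^k\le C(\sigma+g_k)$. It remains to show that $\big|\sum_k\log(f_0^k+H_{00}^kp_k)\big|\le CK$. The upper bound is Jensen's inequality. For the lower bound, note that

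$$1/\kappa\le w_1\le g_k+u_1^k\le C(1+\widetilde H_{10}^k)(f_0^k+H_{00}^kp_k),$$

and that $\sum_k\log(1+\widetilde H_{10}^k)\le K\log(2+\kappa)$, again by Jensen's inequality. ∎

## Appendix C: Proof of the lower bounds in Propositions 1 and 3

Here $N$ is arbitrary. Write $F(p)=F(p,H)$ and $V(P)=\sup_{\bar p\le P}F(p)$. By Lemma 2, $|V(P_0)-\omega^{RSE1}|\le CK$. Let $W\ge1$ bound the levels of all $B_0$-regular profiles. We will use

$$-C\le\ell(g)\le L\quad(0\le g\le W),\qquad \ell(\lambda g)\ge\ell(g)-\log\lambda\quad(\lambda\ge1).$$

Under the nominal gains, every $p$ with $\bar p\le2\kappa$ has two further properties.

- Call a subchannel *deep* if $g_k\ge1/(2\kappa)$. Since $\sum_kg_k\ge K/\kappa$, at least $c_0K$ subchannels are deep, where $c_0=1/(2\kappa W)$. On these $p_k\le\kappa^2W$, so their floors are bounded by a constant.
- If $\sigma\le1/(4\kappa^2)$, then $g_k=0$ implies $p_k\ge1/(2\kappa^3)$, because $u_1^k\ge w_1\ge1/\kappa$.

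**Lemma 3:** There are constants $\theta_0\in(0,1)$ and $C_1$ with the following property. Let $\bar p\le\kappa$, let $g$ be the nominal gaps of $p$, and let $0<\theta\le\theta_0$. Then some $p'$ with $\bar p'\le\bar p+C_1\theta\le2\kappa$ has zero gap wherever $g_k\le2\theta$, and satisfies

$$F(p')\ge\sum_k\ell\big((g_k-\theta)_+\big)+(\theta K-1)L-CK .$$

*Proof:* Take $\theta_0\le\min\{c_0/2,1/(5\kappa)\}$. Let $T$ consist of $\lfloor\theta K\rfloor$ deep subchannels, and close the set $S=T\cup\{k:g_k\le2\theta\}$. At least $c_0K/2$ deep subchannels remain open, so the new profile is regular with a constant parameter. By Lemma 1(2), its levels satisfy $w^\circ\le w+C'\theta$ for a constant $C'$.

Define $p'$ by adding $\kappa^2(g_k+C'\theta)$ to $p_k$ on $S$. The mean power grows by at most $C_1\theta$, where $C_1=\kappa^2(W+2+C')$. We also require $\theta_0\le\kappa/C_1$.

The floors on $S$ are now at least $w^\circ$. By Lemma 1(2), applied to the closed profile, the levels of $p'$ equal $w^\circ$. Hence the gaps on $S$ vanish. Outside $S$, the new gap is at most $g_k+C'\theta\le(2+C')(g_k-\theta)$. On $T$ we have $\ell(g_k-\theta)\le C$, while the new term is $L$. Summing proves the lemma. ∎

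Applying Lemma 3 to $p=0$ with $\theta=c_1:=\min\{\theta_0,1/(\kappa C_1)\}$ gives

$$V(P_0)\ge(c_1K-1)L-CK.\tag{11}$$

**1) The distribution.** We may assume $\sigma\le1/(4\kappa^2)$, since otherwise $L\le C$ and the point mass at $H$ suffices. Set

$$b=\frac1{4\kappa},\qquad c_2=\min\Big\{\frac12,\frac b{2\kappa^2C_1}\Big\},\qquad\tau=c_3\eta^\alpha,\qquad\theta_1=C_{B_0}W\tau^2,\qquad\lambda=\kappa C_1\theta_1,$$

where $c_3$ is a sufficiently small constant. Let $J$ be a uniformly random set of $\lfloor c_2\tau K\rfloor$ subchannels, and let $\varphi=|J|/K$. Put

$$\widetilde H_{n0}^k=(1-\lambda)(1-\tau\mathbf 1_{k\in J})H_{n0}^k .$$

The error norm is at most $C\tau^{1+1/r}K^{1/r}$, because $\lambda\le C\tau^2$ and $|J|\le\tau K$. For small $c_3$ this is at most $\delta$, so $\widetilde H\in\mathcal R$.

Fix a feasible $p$. Let $u,w,g$ be the nominal floors, levels and gaps of $\hat p=(1-\lambda)p$, whose mean is at most $P_0-C_1\theta_1$. Call $k$ *protected* if $u_n^k\ge w_n+b\tau$ for all $n$. Let $\nu$ be the number of protected subchannels, and put $G=\sum_k\ell((g_k-\theta_1)_+)$.

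**2) Protection is costly.** Lower $\hat p_k$ by $b\tau/\kappa^2$ on each protected subchannel. This is possible because $\hat p_k\ge1/(2\kappa^3)$ there. The floors fall by at most $b\tau$, so no gap changes. The mean power saved is at least $2C_1c_2\tau\nu/K$.

Lemma 3 with $\theta=\theta_1+2c_2\tau\nu/K$, which is at most $\theta_0$ for small $c_3$, therefore produces a feasible action. Hence

$$V(P_0)\ge G+(2c_2\tau\nu-1)L-CK.\tag{12}$$

**3) Lack of protection is costly.** The floors $\tilde u$ of $(p,\widetilde H)$ equal $u$ outside $J$. On $J$ they are

$$\tilde u_n^k=(1-\tau)u_n^k+\tau\sigma/H_{nn}^k\le u_n^k .$$

Each depth on $J$ changes by at most $\tau W$. By Lemma 1(2), the levels change by at most $\theta_1$. Thus $\tilde g_k\ge(g_k-\theta_1)_+$ for all $k$.

If $k\in J$ is unprotected, some $n$ has $u_n^k<w_n+b\tau$. Since $w_n\ge4b$ and $\kappa\sigma\le b$, we get $\tilde u_n^k\le w_n-2b\tau$. Hence $\tilde g_k\ge2b\tau-\theta_1\ge b\tau$ for small $c_3$.

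Each $k$ lies in $J$ with probability $\varphi$, so

$$\mathbb E\,F(p,\widetilde H)\le(1-\varphi)G+\varphi\nu L+\varphi K\log\frac1{b\tau}.\tag{13}$$

**4) Combining the bounds.** The last term of (13) is at most $CK$, because $\varphi\le\tau$. Also $\varphi\le c_2\tau\le(1-\varphi)\,2c_2\tau$. When (12) is inserted into (13), the terms in $\nu$ therefore have a nonpositive sum, and

$$\mathbb E\,F(p,\widetilde H)\le(1-\varphi)V(P_0)+L+CK .$$

By (11) and $\varphi K\ge c_2\tau K-1$, we have $\varphi V(P_0)\ge c_1c_2\tau KL-2L-CK$. Lemma 2 completes the proof. ∎

## Appendix D: Proof of the upper bounds in Propositions 1 and 3

Replacing $p_k$ by $\min\{p_k,\kappa^2W\}$ changes no nominal depth, so it preserves the nominal levels and gaps. We call the result the *truncation* of $p$.

**Lemma 4:** For every $N$, there are constants $\tau_0>0$ and $C_2$ such that, if $\eta^\alpha\le\tau\le\tau_0$ and $\bar p\le P_0-C_2\tau$, then

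$$\omega^{RSE2}\ge F(p)-N\tau KL-CK .$$

*Proof:* Truncate $p$, and let $u,w,g$ be its nominal floors, levels and gaps. The leader adds $C_2\tau$ to its power on $S=\{k:g_k\le\tau\}$, which is feasible.

Fix $\widetilde H\in\mathcal R$, and let $Z$ be the set of subchannels on which some error exceeds $\tau$ in absolute value. For $r<\infty$, we have $|Z|\le NK(\eta/\tau)^r\le N\tau K$. For $r=\infty$, $Z$ is empty.

Let $u^\circ$ be the true profile with $S\setminus Z$ closed. For small $\tau_0$, at least $c_0K/2$ deep subchannels lie outside $S\cup Z$, so $u^\circ$ is regular with a constant parameter. At $w$, the depths of $u^\circ$ and $u$ differ by at most $\tau$ on $S\setminus Z$, by at most $W$ on $Z$, and by at most $\kappa^3W\tau$ elsewhere. Hence $w(u^\circ)\le w+C'\tau$, where $C'$ does not depend on $C_2$.

On $S\setminus Z$, for $\tau\le1/(2\kappa)$, the true floors are at least

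$$w_n-\tau-\kappa^3W\tau+C_2\tau/(2\kappa^2).$$

Choose $C_2$ so that this is at least $w_n+C'\tau$. By Lemma 1(2), the true levels then equal $w(u^\circ)$.

So the true gaps vanish on $S\setminus Z$. Outside $S\cup Z$ they are at most $g_k+C\tau\le Cg_k$. Each subchannel of $Z$ loses at most $L+C$. Summing and applying Lemma 2 proves the claim. ∎

**1) Bound (3) for $N\le2$.** Put $\tau=\eta^\alpha+1/K+1/L$. Since $\Delta\le L+C$, we may assume that $\tau$ is below any chosen constant, so that $K$ and $L$ are large.

Take a feasible $p$ with $F(p)\ge V(P_0)-1$. By (11), $F(p)\ge c_1KL/2$. A subchannel with $g_k>2\tau$ contributes at most $\log L$ to $F(p)$. Hence at least $c_1K/4$ subchannels have $g_k\le2\tau$.

Lemma 3 with $\theta=\tau$ gives $p'$ with $\bar p'\le P_0+C_1\tau$, with $F(p')\ge F(p)-CK$, and with at least $c_1K/4$ zero gaps. Switch off the leader on $\lceil2\kappa^3(C_1+C_2)\tau K\rceil$ of these subchannels. The mean power falls to at most $P_0-C_2\tau$.

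By Lemma 1(3), no level rises, so no gap on the other subchannels rises. Thus $F$ falls by at most $C\tau K(L+C)$. Lemma 4 now gives $\Delta\le C\tau L+C$, which is (3).

**2) The average bound.** Put $\tau=\eta^\alpha$, which we may again assume to be small. By Lemma 4,

$$K\Delta\le V(P_0)-V(P_0-C_2\tau)+N\tau KL+CK .$$

The function $V$ is nondecreasing, with values in $[-CK,KL]$. So the integral of $V(P_0)-V(P_0-C_2\tau)$ over $[1/\kappa,\kappa]$ is at most $C_2\tau K(L+C)$.

**3) The logarithmic bound.** Let $p$ be feasible and truncated, and let $E_k$ be the largest absolute gain error on subchannel $k$. The mean of $E_k$ is at most $N\eta$. By Lemma 1(2), $\tilde g_k\le g_k+C(\eta+E_k)$. Therefore

$$\ell(g_k)-\ell(\tilde g_k)\le\log\big(1+C(\eta+E_k)/\sigma\big).$$

Jensen's inequality and Lemma 2 give $\Delta\le\log(1+\eta/\sigma)+C$. ∎

## Appendix E: Proof of Proposition 2

By Lemma 2, we may work with $F$.

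**1) Achievability.** Let $S$ attain $D(\tau)$, and put $w_S=KP_1/(K-|S|)$. The leader uses $p_k=w_SH_{11}^k/(H_{10}^k-\tau)$ on $S$ and is silent elsewhere. This is feasible by (4).

For any true gains, the follower's level is at most $w_S+\kappa\sigma$, since at that level the subchannels outside $S$ absorb its whole budget. Every $k\in S$ with error at most $\tau$ thus has gap at most $\kappa\sigma$ and contributes at least $L-C$.

For $r<\infty$, at most $(\delta/\tau)^r$ errors exceed $\tau$. None does in the nominal game with $\tau=0$, or for $r=\infty$ with $\tau=\delta$. This proves the three lower bounds.

**2) Converse.** Take $\sigma\to0$ along a sequence that attains a limit point, and take actions within one of the optimum. Pass to a subsequence on which they converge to some $p$. For fixed gains, the gaps are continuous in the action and in $\sigma\ge0$. It therefore suffices to find $\widetilde H\in\mathcal R$ under which $p$ has few zero gaps at $\sigma=0$.

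Let $w$ and $S$ be the nominal level and zero-gap set of $p$ at $\sigma=0$. Then $w\ge KP_1/(K-|S|)$. For $k\in S$, define the margin $t_k=H_{10}^k-wH_{11}^k/p_k\ge0$. The leader's budget gives

$$\frac{P_1}{K-|S|}\sum_{k\in S}\frac{H_{11}^k}{H_{10}^k-t_k}\le P_0.\tag{14}$$

Hence $|S|\le D(0)$, which settles the nominal game. The same argument with the gains $H_{10}^k-\delta$ settles $r=\infty$.

Let $r<\infty$. Order $S$ by increasing margin, and let $J$ be the longest initial segment with $\sum_Jt_k^r<\delta^r$. For small $\zeta>0$, admissible errors lower the floors on $J$ to $w-\zeta$. The new level exceeds $w-\zeta$, because at that level the follower would not spend its budget. So for small $\zeta$, only subchannels of $S\setminus J$ can have zero gap.

If $J=S$, we are done. Otherwise let $\tau>0$ be the smallest margin in $S\setminus J$. If $\tau>h/2$, then (14) gives $|S\setminus J|\le D(h/2)$.

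If $\tau\le h/2$, put $\chi_k=\min\{1,(t_k/\tau)^r\}$. By the maximality of $J$,

$$\sum_{k\in S}\chi_k\ge|S\setminus J|+(\delta/\tau)^r-1 .$$

The function $t^r(H-t)$ is increasing on $[0,H/2]$, so $\chi_k/(H_{10}^k-\tau)\le1/(H_{10}^k-t_k)$. Consider the $\lfloor\sum_S\chi_k\rfloor$ subchannels of $S$ with the smallest costs $H_{11}^k/(H_{10}^k-\tau)$. Their total cost is at most the $\chi$-weighted cost of $S$, so by (14) they satisfy (4). Thus $D(\tau)\ge\sum_S\chi_k-1$, and $|S\setminus J|\le\Psi+2$. ∎

## Appendix F: Proof of Proposition 4

**1) The network.** First let $N=3$. Choose an integer $M>3$ with $2/(M-3)\le\xi$, and let $\beta=2M(2M+1)$. The total budgets of users $0,1,2,3$ are $m$, $2Mm$, $Mm$ and $Mm$. All direct gains and all $H_{0n}^k$ equal one. The remaining gains are zero, except as listed below. The constant $\gamma\in(0,1]$ is chosen in step 3.

| Group | Size | $H_{10}$ | $H_{20}$ | $H_{30}$ | $H_{21}$ | $H_{32}$ |
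|---|---|---|---|---|---|---|
| $\mathcal K_1$ | $m$ | 1 | 2 | 1 | 2 | $\beta$ |
| $\mathcal K_2$ | $Mm$ | $\gamma$ | $\gamma$ | $\gamma$ | 1 | $\beta$ |
| $\mathcal K_3$ | $Mm$ | $\gamma$ | $\gamma$ | $\gamma$ | 0 | $\beta$ |

To obtain A2, we change units. With $\lambda=\rho/\beta$, multiply follower $n$'s powers and budget by $\lambda^n$, and divide all gains from its transmitter by $\lambda^n$. The throughputs and $\mathcal R$ are unchanged. Now $\|X^k\|_2=\rho$, and A1 holds with $\kappa$ independent of $m$.

This change multiplies follower $n$'s floors and level by $\lambda^n$. So Lemma 1(2) and Lemma 2 remain valid in the original units, with different constants, and we compute in those units. The constant in Lemma 1(2) does not depend on $\gamma$. We measure levels net of the noise $\sigma$.

Let $p$ be any feasible action, under the nominal gains, and put

$$a=\frac1m\sum_{k\in\mathcal K_1}(1-p_k)_+\in[0,1].$$

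Since the leader's budget is $m$,

$$\sum_{k\in\mathcal K_1}(p_k-1)_++\sum_{k\notin\mathcal K_1}p_k\le am.\tag{15}$$

**2) The chain.** In this step we set the leader's power outside $\mathcal K_1$ to zero.

Write follower 1's level as $1-s$. Its budget gives

$$2Ms=\frac1m\sum_{k\in\mathcal K_1}(1-s-p_k)_+ .$$

Hence $0\le s\le1/(2M+1)$ and $a\le(2M+1)s$.

Follower 2 sees interference at least $2(1-s)\ge1$ on $\mathcal K_1$, exactly $1-s$ on $\mathcal K_2$, and none on $\mathcal K_3$. Its level is therefore $1-s/2$. Its powers on the three groups are $0$, $s/2$ and $1-s/2$.

Follower 3 sees interference $p_k$ on $\mathcal K_1$, $\beta s/2\ge Ma$ on $\mathcal K_2$, and at least $M$ on $\mathcal K_3$. At level $1+(M-1)a$ it would spend at most $Mma$ on $\mathcal K_1$, at most $Mm(1-a)$ on $\mathcal K_2$, and nothing on $\mathcal K_3$. Its level is therefore at least $1+(M-1)a$.

If $p_k=1$ throughout $\mathcal K_1$, then $s=0$, all three levels equal one, and no follower uses $\mathcal K_1$. Thus $\omega^{NSE}\ge m\log(1+1/\sigma)\ge mL$.

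**3) A bound for every action.** Restore the leader's power outside $\mathcal K_1$. By (15) and Lemma 1(2), the levels move by at most $C'\gamma a$, where $C'$ depends only on $M$ and $\rho$. Choose $\gamma$ so that $C'\gamma\le1$ and $2\gamma\le\xi/2$. Follower 3's level is then at least $1+(M-2)a$.

A subchannel of $\mathcal K_1$ has $g_k\ge a$ unless $p_k>1+(M-3)a$. By (15), there are at most $m/(M-3)\le\xi m/2$ exceptions. A subchannel outside $\mathcal K_1$ has $g_k\ge1/2$ unless $\gamma p_k>1/2$. By (15), there are at most $2\gamma am\le\xi am/2$ exceptions.

Now $\ell(a)=L-\log(1+a/\sigma)$, and concavity gives $aL\le\log(1+a/\sigma)$. Hence

$$F(p)\le mL-(1-\xi)\,m\log(1+a/\sigma)+K\log2.\tag{16}$$

**4) The error.** All gains from the leader are at most two, so $\widetilde H_{n0}=(1-\eta/2)H_{n0}$ lies in $\mathcal R$ for every $r$. Under these gains, $p$ produces the nominal floors of $(1-\eta/2)p$. That action has total power at most $(1-\eta/2)m$, so it has $a\ge\eta/2$. Applying (16) and Lemma 2 gives the stated bound on $\omega^{RSE2}$.

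For $N>3$, add copies of follower 1 that interfere with no other follower. They avoid $\mathcal K_1$ when $p_k=1$ throughout $\mathcal K_1$, and they can only increase the gaps. Both bounds therefore persist. ∎
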